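\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathcal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Berry--Esseen bounds for Tukey's median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How close is the distribution of Tukey's median to its limit? The limit is the maximizer of a random concave function. The existing quantitative approach to it relies on strong approximation of the empirical process indexed by halfspaces, whose rate $n^{-1/(2(d-1))}$ deteriorates with the dimension $d$. We prove that for Gaussian data, in every dimension, the total variation distance to the limit is at most $n^{-1/2}$ times a power of $\log n$. The same rate holds for linear functionals of the median when the data are elliptically symmetric, with no moment assumptions. We also remove the dimension-dependent exponent from the strong approximation of the depth process, and we bound from below the slope of the limit process at its maximum, a question raised by Minsker and Shen. The main tool is a coupling under which an adaptive sequence of comparisons has the same outcome for a sum of independent vectors as for its Gaussian counterpart. It requires no assumption on the covariance.
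\end{abstract}
\maketitle

\section{Introduction}

The univariate sample median is asymptotically normal, and the error of the normal approximation is $O(n^{-1/2})$ \cite{Reiss}. This paper asks whether the same is true of the limit theorem for Tukey's median.

Let $X_1,\ldots,X_n\in\R^d$ be independent with law $P$, let $P_n$ be their empirical measure, and write $H(z,v)=\{x:\dotp{x-z}{v}\ge0\}$. The halfspace depth \cite{Tukey,DG} of a point $z$ is
\[
D_n(z)=\inf_{v\in S^{d-1}}P_nH(z,v).
\]
Its maximizers form a convex set, Tukey's set, whose barycenter $\wh\mu_n$ is Tukey's median.

Suppose that $P$ is spherically symmetric, and let $f$ be the density of one coordinate. The local depth process and its weak limit are
\[
W_n(z)=\sqrt n\,\Big(D_n(z/\sqrt n)-\frac12\Big),\qquad
W(z)=\min_{v\in S^{d-1}}\{G(v)-f(0)\dotp zv\}.
\]
Here $G$ is the continuous centered Gaussian process with $\E G(u)G(v)=\frac1{2\pi}\arcsin\dotp uv$. The concave function $W$ has an almost surely unique maximizer $\wh z$, and $\sqrt n\,\wh\mu_n$ converges to $\wh z$ in distribution \cite{Nolan,BH,Masse}. For $d\ge2$ the limit is not normal, so the usual route to a Berry--Esseen bound through linearization is closed. (A normal limit can be restored by modifying the estimator \cite{MY}.)

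The closest earlier work is that of Minsker and Shen \cite{MS}. For Gaussian data and fixed $R$, their Lemma 2.2 provides a coupling such that, with high probability,
\begin{equation}\label{eq:MS}
\sup_{|z|\le R}|W_n(z)-W(z)|\le C(d,R)\Big(n^{-\frac1{2(d-1)}}\log^2n+n^{-1/4}\log^{1/2}n\Big).
\end{equation}
When $d=2$, their argument places $\sqrt n\,\wh\mu_n$ within $O_P(n^{-1/4}\log^{1/2}n)$ of $\wh z$. We know of no rate for $d\ge3$.

Three obstacles separate \eqref{eq:MS} from the rate $n^{-1/2}$. The first term comes from a Koml\'os--Major--Tusn\'ady approximation of the entire empirical process \cite{Kol,Rio}, and for classes of this kind the exponent must depend on $d$; see \cite{Beck}, and \cite{CY,CMU} for recent accounts. The second term is a Bahadur--Kiefer remainder, which is present even for $d=1$. Finally, to pass from functions to their maximizers without further loss, one needs to know that $W$ decreases linearly away from $\wh z$. For $d\geq 3$ this was left open in \cite[Section 4]{MS}.

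We overcome all three. Theorem \ref{th:main} is a Berry--Esseen bound of order $n^{-1/2}$, up to logarithms, in every fixed dimension. It follows from a comparison inequality for central regions whose constants are polynomial in $d$ (Theorem \ref{th:compare}) and from a tail bound for the slope of $W$ at its maximum (Theorem \ref{th:slope}). Theorem \ref{th:process} removes the first term from \eqref{eq:MS}. The underlying observation is that the empirical process need not be coupled as a whole. A deepest point can be located by a polylogarithmic number of comparisons, and it is enough to couple their outcomes (Theorem \ref{th:tree}).

\subsection{Notation}
The Euclidean norm is $|\cdot|$, and $B(z,r)$ is the closed Euclidean ball. We write $I\{\cdot\}$ for an indicator and $\partial_w$ for the derivative in the direction $w$. The letters $c,C$ denote positive constants that may change from line to line. What they depend on is specified in each part of the paper. Throughout, $d\ge2$ and $n\ge3$.

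\section{Main results}

Let $X_i=\mu+\Sigma^{1/2}Z_i$, where $\Sigma$ is non-singular and the $Z_i$ are i.i.d.\ and spherically symmetric. We assume that, for some $K\geq 1$:
\begin{itemize}
\item[(A)] the first two coordinates of $Z_1$ have a $C^1$ density $p$ with $p(x)+|\nabla p(x)|\le K(1+|x|)^{-2}$, and the density $f$ of the first coordinate satisfies $f(0)\ge1/K$.
\end{itemize}
The Gaussian law and every multivariate Student law, including the Cauchy law, satisfy (A) with $K$ independent of $d$. The processes $W_n$ and $W$ always refer to the $Z_i$.

\begin{theorem}\label{th:main}
Assume {\rm(A)}. There is $C=C(d,K)$ with the following properties.
\begin{enumerate}
\item[(i)] Let $\wh\mu_n'$ be Tukey's median of a sample obtained by replacing at most $\eps n$ of the observations by arbitrary points, where $\eps\ge0$. Then for all $u\in S^{d-1}$ and $y\in\R$,
\[
\Big|\PP\big(\dotp{\sqrt n\,\Sigma^{-1/2}(\wh\mu_n'-\mu)}{u}\le y\big)-\PP\big(\dotp{\wh z}{u}\le y\big)\Big|
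\le C\log^C(n)\Big(\frac1{\sqrt n}+\sqrt n\,\eps\Big).
\]
\item[(ii)] If $X_i\sim N(\mu,\Sigma)$, then for every Borel set $A\subseteq\R^d$,
\[
\Big|\PP\big(\sqrt n\,\Sigma^{-1/2}(\wh\mu_n-\mu)\in A\big)-\PP(\wh z\in A)\Big|\le\frac{C\log^Cn}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

By affine equivariance, we take $\mu=0$ and $\Sigma=I_d$ from now on.

\subsection{Central regions and the limit process}
For $x\ge0$, define the rescaled central regions
\[
\m R_n(x)=\{z:W_n(z)\ge\max W_n-x\},\qquad \m R(x)=\{z:W(z)\ge\max W-x\}.
\]

\begin{theorem}\label{th:compare}
Assume {\rm(A)}. There is $C=C(K)$ such that, whenever
\[
\eta:=C(d\log n)^{22}\,(x+n^{-1/2})\le1,
\]
every closed convex set $A$ satisfies
\begin{equation}\label{eq:compare}
\PP\big(\m R_n(x)\cap A\ne\emptyset\big)\le\PP\big(\m R(\eta)\cap A\ne\emptyset\big)+Cn^{-2}.
\end{equation}
Moreover, the L\'evy distance between the laws of $\max W_n$ and $\max W$ is at most $C(d\log n)^{22}/\sqrt n$.
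\end{theorem}

\begin{remark}\label{rem:lattice}
The power of $n$ in the last assertion is optimal. The variable $\max W_n$ lives on a lattice of step $n^{-1/2}$. If the L\'evy distance is less than $\lambda\le\frac14n^{-1/2}$, then $\max W$ falls in the middle half of any given lattice gap with probability at most $2\lambda$. But $-\max W$ is a non-trivial seminorm of $G$. Its distribution function is therefore log-concave, and its law has an absolutely continuous part. Hence the $O(\sqrt n)$ middle halves in a suitable fixed interval carry mass bounded away from zero, and $\lambda\ge c(d)/\sqrt n$ for large $n$.
\end{remark}

Let $\m U$ be the set of directions that attain the minimum in the definition of $W(\wh z)$, and put
\[
\kappa=\min_{|w|=1}\max_{u\in\m U}\dotp uw .
\]
Directly from the definitions,
\begin{equation}\label{eq:decay}
W(z)\le W(\wh z)-f(0)\,\kappa\,|z-\wh z|\qquad\text{for all }z.
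\end{equation}
Minsker and Shen show that $\kappa>0$ when $d=2$, and they ask for a lower bound that holds with high probability. Here is such a bound in any fixed dimension.

\begin{theorem}\label{th:slope}
There is $C=C(d)$ such that $\PP(\kappa\le\tau)\le C\tau\log^C(1/\tau)$ for $0<\tau\le1/3$.
\end{theorem}

The same methods improve the coupling \eqref{eq:MS}.

\begin{theorem}\label{th:process}
Assume {\rm(A)}. There are $c,C>0$ depending on $d$ and $K$, and a coupling of the sample with $G$, such that with probability at least $1-Cn^{-2}$,
\[
|W_n(z)-W(z)|\le Cn^{-1/4}\sqrt{(1+|z|)\log n}\qquad\text{for all }|z|\le c\log n.
\]
\end{theorem}

Theorem \ref{th:compare} is proved in Section \ref{sec:compare}, and Theorems \ref{th:slope} and \ref{th:process} in Section \ref{sec:limit}. We first deduce the main result. Expanding the arcsine gives
\begin{equation}\label{eq:series}
G(v)=\sum_{j\text{ odd}}\sqrt{c_j}\,\dotp{g_j}{v^{\otimes j}},\qquad c_j\asymp j^{-3/2},
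\end{equation}
where the $g_j$ are independent standard Gaussian tensors.

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) Contamination changes the depth of every point by at most $\eps$. Therefore $\sqrt n\,\wh\mu'_n\in\m R_n(x)$ with $x=2\sqrt n\eps$, as in \cite[Lemma 2.1]{MS}. We may assume that $\eta\le1$, since otherwise the claim is trivial.

Let $A=\{z:\dotp zu\le y\}$. By \eqref{eq:decay}, if $\m R(\eta)$ meets $A$, then $\dotp{\wh z}u\le y+K\eta/\kappa$. Adding a linear function to $G$ translates $\wh z$ and does not change $\m U$. Thus, given $g_3,g_5,\ldots$, the slope $\kappa$ is constant and $\dotp{\wh z}u$ is normal with variance $c_1/f(0)^2$. Theorems \ref{th:compare} and \ref{th:slope} now give
\begin{equation}\label{eq:hit}
\PP\big(\m R_n(x)\cap A\neq\emptyset\big)-\PP(\wh z\in A)\le C\,\E\min(1,\eta/\kappa)+Cn^{-2}\le C\eta\log^Cn.
\end{equation}
Applying this to $A$ and to the opposite closed halfspace proves (i).

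(ii) Let $\phi_n$ and $\phi$ be the characteristic functions of $\sqrt n\,\wh\mu_n$ and $\wh z$. By \eqref{eq:local} below, each of these vectors lies in $B(0,C\sqrt{\log n})$ with probability at least $1-Cn^{-3}$. Part (i) and integration by parts therefore yield
\[
|\phi_n(\omega)-\phi(\omega)|\le C(1+|\omega|)\,n^{-1/2}\log^Cn.
\]
For Gaussian data, the sample mean $\bar X$ is independent of the translation invariant statistic $\wh\mu_n-\bar X$. Hence $|\phi_n(\omega)|\le e^{-|\omega|^2/2}$, and the same bound holds for $\phi=\lim\phi_n$. By Fourier inversion, the two densities differ by at most $Cn^{-1/2}\log^Cn$ everywhere. It remains to integrate over $B(0,C\sqrt{\log n})$.
\end{proof}

\begin{remark}
Adding \eqref{eq:hit} for two opposite halfspaces shows that $\m R_n(0)$ meets a given hyperplane with probability at most $Cn^{-1/2}\log^Cn$. Integrating over hyperplanes normal to the coordinate axes, we find as a by-product that Tukey's set has diameter $O_P(n^{-1}\log^Cn)$. This is smaller than the orders conjectured in \cite{MS}.
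\end{remark}

\subsection{Proof of Theorem \ref{th:compare}}\label{sec:compare}

\textbf{Overview of the proof.} The event in \eqref{eq:compare} says that the maximal depth over $A$ is close to the overall maximal depth. Both maxima can be computed by a short cutting plane method, and we couple the runs of this method on the empirical process and on the $P$-Brownian bridge. This replaces the data by a Gaussian process, but one that still contains the Bahadur--Kiefer term. We remove that term by Gaussian interpolation. Although it has size $n^{-1/4}$, it hardly changes the covariance of halfspaces whose boundaries nearly share a point close to the origin, and only such pairs influence the maxima.

We begin with the coupling. A \emph{decision tree} on $\R^m$, of depth $k$ and width $N$, is a rooted tree in which all leaves have depth $k$ and each vertex has at most $N$ children. Each edge $e$ carries a function $\lambda_e(y)=\dotp{a_e}y+c_e$ with $\|a_e\|_1\le1$. A leaf is \emph{$\theta$-admissible} for $y\in\R^m$ if every edge $e$ on the path to it satisfies $\lambda_e(y)\ge\lambda_{e'}(y)-\theta$ for all edges $e'$ leaving the same vertex.

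\begin{theorem}\label{th:tree}
Let $\xi_1,\ldots,\xi_n$ be i.i.d.\ centered random vectors in $[-1,1]^m$ with covariance $\Gamma$. Fix a decision tree of depth $k$ and width $N$, and let
\[
\theta=C\,(k\log(Nn))^7/\sqrt n,
\]
where $C$ is a large absolute constant. Then $S=n^{-1/2}\sum_i\xi_i$ and $\gamma\sim N(0,\Gamma)$ can be coupled so that, with probability at least $1-Cn^{-3}$, some leaf is $\theta$-admissible for both $S$ and $\gamma$.
\end{theorem}

The proof is in Appendix \ref{app:tree}. Like \cite{Cha,CCK}, it replaces maxima by their soft versions. For a single maximum, the rate $n^{-1/4}$ is obtained in \cite{CCKK} for general $\Gamma$, and the rate $n^{-1/2}$ in \cite{CCKo} when the eigenvalues of $\Gamma$ are bounded below, both up to logarithms. We claim no priority for that special case. What we need is the adaptive statement, for covariances that are nearly singular.

Our trees use two operations. One level \emph{selects}, up to an error $\theta$, the smallest among at most $N$ shifted coordinates of $y$. A further $O(\log n)$ levels of bisection \emph{read} a shifted coordinate lying in $[-n,n]$, with error at most $2\theta$ along any admissible path.

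In the rest of this section, constants depend only on $K$. We rescale the data so that $f(0)=1$, and we put $L=d\log n$. The assumption $\eta\le1$ allows us to take $L$ larger than any given constant. Let $\mathbb G$ be the $P$-Brownian bridge indexed by halfspaces. Each of the processes $\alpha=\sqrt n(P_n-P)$ and $\alpha=\mathbb G$ satisfies, with probability at least $1-n^{-3}$,
\begin{equation}\label{eq:VC}
|\alpha(H)|\le C\sqrt L,\qquad|\alpha(H)-\alpha(H')|\le C\sqrt{L\,P(H\triangle H')}+CL/\sqrt n
\end{equation}
for all halfspaces $H,H'$. For the empirical process, this is the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL} applied to the sets $H$ and $H\setminus H'$. For $\mathbb G$, it follows from Dudley's bound and Gaussian concentration on each dyadic range of $P(H\triangle H')\vee n^{-1}$.

Put $H_{t,v}=\{x:\dotp xv\ge t/\sqrt n\}$. Taking $G$ independent of $\mathbb G$, define
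\[
Y^{\rm emp}(t,v)=\sqrt n(P_n-P)H_{t,v}-t,\qquad
Y^s(t,v)=\sqrt s\,\mathbb G(H_{t,v})+\sqrt{1-s}\,G(v)-t,\quad s\in[0,1].
\]
Since $f$ is bounded and $P$ is spherically symmetric, $P(H_{t,v}\triangle H_{t',v'})\le C|t-t'|/\sqrt n+|v-v'|$. By \eqref{eq:VC}, with probability at least $1-Cn^{-3}$ all these fields are \emph{regular} in the following sense. With $\eta_0=C_0L/\sqrt n$, we have $|Y(t,v)+t|\le C_0\sqrt L$ and
\begin{equation}\label{eq:reg}
|Y(t,v)-Y(t',v')+t-t'|\le\sqrt{\eta_0|t-t'|}+\eta_0\qquad\text{whenever }|v-v'|\le1/n.
\end{equation}

Let $R=10C_0\sqrt L$ and $B=B(0,R)$. As $f$ is Lipschitz,
\begin{equation}\label{eq:drift}
|\sqrt n(PH_{t,v}-1/2)+t|\le Ct^2/\sqrt n.
\end{equation}
If $|z|\ge R/2$, then $H(z,z/|z|)\subseteq H_{R/2,z/|z|}$. Comparing with the depth of the origin, we see that for regular fields
\begin{equation}\label{eq:local}
\m R_n(1)\cup\m R(1)\subseteq B(0,R/2).
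\end{equation}

Let $\m N$ be a $1/n$-net of the sphere with $|\m N|\le(3n)^d$. For a convex body $Q\subseteq B$, set
\[
V_Y(z)=\min_{v\in\m N}Y(\dotp zv,v),\qquad m_Q(Y)=\sup_{z\in Q}V_Y(z).
\]
For regular fields, $V_{Y^{\rm emp}}$ and $V_{Y^0}$ are within $C\eta_0$ of $W_n$ and $W$ on $B$. Also, by shrinking $Q$ by the factor $n^{-2}$ towards a near-maximizer, we get
\begin{equation}\label{eq:fraction}
V_Y\ge m_Q(Y)-C\eta_0\quad\text{on a subset of $Q$ of relative volume }n^{-2d}.
\end{equation}

\begin{lemma}\label{lem:cut}
For every convex body $Q\subseteq B$, there is a coupling such that with probability at least $1-Cn^{-3}$,
\[
|m_Q(Y^{\rm emp})-m_Q(Y^1)|+|m_B(Y^{\rm emp})-m_B(Y^1)|\le CL^{21}/\sqrt n.
\]
\end{lemma}

\begin{proof}
We use the center of gravity method \cite{Levin,Newman}. Start from $Q_1=Q$. In round $j$, let $z_j$ be the centroid of $Q_j$. Select $v_j\in\m N$ minimizing $Y(\dotp{z_j}v,v)$, and read the value $b_j$ of $Y(\dotp{z_j}{v_j},v_j)$. Then put
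\[
Q_{j+1}=Q_j\cap\{z:\dotp{z-z_j}{v_j}\le0\}.
\]
By Gr\"unbaum's inequality, each round multiplies the volume by at most $1-1/e$. After $CL$ rounds, the relative volume is below $n^{-2d}$.

Let $Y$ be regular and let the path be $\theta$-admissible. Then $b_j\le V_Y(z_j)+3\theta\le m_Q(Y)+3\theta$. By \eqref{eq:reg}, a point $z$ removed in round $j$ satisfies
\[
V_Y(z)\le Y(\dotp z{v_j},v_j)\le b_j+2\theta+2\eta_0.
\]
Some point of the set in \eqref{eq:fraction} is removed. Hence $\max_jb_j$, which depends only on the leaf, is within $C(\theta+\eta_0)$ of $m_Q(Y)$.

Now repeat the procedure with $B$ in place of $Q$. The resulting tree involves finitely many halfspaces, has depth at most $CL^2$, and has $\log(Nn)\le CL$. Apply Theorem \ref{th:tree} to the centered indicators of these halfspaces, and extend the coupling to the full processes by conditional distributions.
\end{proof}

We turn to the comparison of $Y^1$ with $Y^0$. It uses a soft max-min, as in quantitative forms of Gordon's inequality \cite{Gordon,PT}. Let $\beta=(x+L^{21}/\sqrt n)^{-1}$, and define
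\[
Z(z)=\sum_{v\in\m N}e^{-\beta Y(\dotp zv,v)},\qquad M_Q(Y)=\log\Big(\frac1{\operatorname{vol}Q}\int_Q\frac{dz}{Z(z)}\Big).
\]
Let $\pi_Q$ be the probability measure on $Q\times\m N$ with density proportional to $Z(z)^{-2}e^{-\beta Y(\dotp zv,v)}$.

\begin{lemma}\label{lem:gibbs}
Let $Y$ be regular and continuous, and let $Q\subseteq Q'\subseteq B$ be convex bodies. Then $|M_Q-\beta m_Q|\le CL$, and
\[
J(Q,Q'):=\beta\iint|\dotp{z'-z}{v'}|\,d\pi_Q(z,v)\,d\pi_{Q'}(z',v')\le CL+C\beta(m_{Q'}-m_Q).
\]
\end{lemma}

\begin{proof}
We have $\beta V_Y-\log|\m N|\le-\log Z\le\beta V_Y$. Together with \eqref{eq:fraction}, this gives the first claim. It also shows that, outside a set of $\pi_Q$-measure $n^{-4}$,
\begin{equation}\label{eq:typical}
\beta\big(m_Q-V_Y(z)\big)\le C_1L,\qquad\beta\big(Y(\dotp zv,v)-V_Y(z)\big)\le C_1L.
\end{equation}
Exceptional sets of this size contribute at most $CR\beta n^{-4}\le1$ to the integrals below.

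We first replace $Y$ by a field that is linear in $t$. For each $v\in\m N$, choose $t_v$ with $Y(t_v,v)=m_{Q'}$, and let $\wt Y(t,v)=m_{Q'}+t_v-t$. Let $\wt Z$ and $\wt\pi$ be the corresponding objects on $Q'$. Put
\[
y(z,v)=\beta\big(Y(\dotp zv,v)-m_{Q'}\big),\qquad\wt y(z,v)=\beta\big(t_v-\dotp zv\big).
\]
Since $\beta\eta_0\le L^{-2}$, inequality \eqref{eq:reg} gives $|y-\wt y|\le1+L^{-2}|\wt y|$. In particular, $\max_{z\in Q'}\min_v\wt y\in[-2,2]$. Property \eqref{eq:typical} holds for $\wt Y$ and $\wt\pi$ by the same argument as before.

Consider $z\in Q'$ at which $\min_vy$ or $\min_v\wt y$ is at least $-2C_1L$. In the sums $\sum_ve^{-y}$ and $\sum_ve^{-\wt y}$, the terms with $\wt y\le L^2$ agree up to a bounded factor. The remaining terms add up to at most $1$, and each sum contains a term of size at least $e^{-2}$. Thus $Z(z)\asymp\wt Z(z)$. Such points carry most of the mass of both measures, so the normalizing constants are comparable. We conclude that $\pi_{Q'}\le C\wt\pi$ on the set where \eqref{eq:typical} holds for $Q'$.

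Fix $z\in Q$. Since $Q'$ is convex and contains $z$, the divergence theorem shows that
\[
\int_{Q'}\operatorname{div}_{z'}\big((z'-z)/\wt Z(z')\big)\,dz'\ge0,\qquad\text{that is,}\qquad\beta\int\dotp{z'-z}{v'}\,d\wt\pi\le d.
\]
On the other hand,
\[
\beta\dotp{z'-z}{v'}=\wt y(z,v')-\wt y(z',v')\ge-2\beta\big(m_{Q'}-V_Y(z)\big)-CL
\]
outside a set of $\wt\pi$-measure $n^{-4}$. These two bounds give
\[
\beta\int|\dotp{z'-z}{v'}|\,d\wt\pi\le CL+4\beta\big(m_{Q'}-V_Y(z)\big).
\]
Pass from $\wt\pi$ to $\pi_{Q'}$, integrate with respect to $\pi_Q$, and use \eqref{eq:typical}.
\end{proof}

Next, we compare covariances. For $z,z'\in B$, let
\[
\Delta(z,v;z',v')=\E\,\mathbb G(H_{\dotp zv,v})\mathbb G(H_{\dotp{z'}{v'},v'})-\E G(v)G(v').
\]
We claim that
\begin{equation}\label{eq:Delta}
|\Delta(z,v;z',v')|\le\frac{CL}n+\frac{C|\dotp{z'-z}{v'}|}{\sqrt n}.
\end{equation}
The second term bounds the effect of replacing $z'$ by $z$, so let $z'=z$. Work in a plane containing $v$ and $v'$, and set
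\[
r(w)=\int\operatorname{sgn}\dotp xv\,\operatorname{sgn}\dotp x{v'}\,p(x+w)\,dx.
\]
This function is even. Integration by parts expresses $\nabla r(w)$ as an integral of $p(\cdot+w)$ over two lines, with bounded weights. By (A), $\nabla r$ is Lipschitz, so $|r(w)-r(0)|\le C|w|^2$. We apply this to the projection of $z/\sqrt n$ onto the plane. The means of the two signs are $O(R/\sqrt n)$, so their product is $O(L/n)$ as well. This proves \eqref{eq:Delta}.

We can now finish the proof. By \eqref{eq:local}, we may assume that $A$ meets $B(0,R/2)$. Let $Q=(A\cap B(0,R/2))+B(0,1/n)$. Let $\psi(t)=(1+e^{-t})^{-1}$, so that $|\psi''|\le\psi'$, and consider
\[
\varphi(s)=\E\,\psi\big(M_Q(Y^s)-M_B(Y^s)+C_2L-s\big).
\]
If $C_2$ is large enough, Lemmas \ref{lem:cut} and \ref{lem:gibbs} give
\begin{equation}\label{eq:ends}
\PP\big(\m R_n(x)\cap A\ne\emptyset\big)\le\varphi(1)+Cn^{-3},\qquad
\varphi(0)\le\PP\big(\m R(CL/\beta)\cap A\ne\emptyset\big)+Cn^{-3}.
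\end{equation}

The first two derivatives of $M_Q$ in the direction of a perturbation $h(z,v)$ of the field are
\[
\beta\,\E_{\pi_Q}h\qquad\text{and}\qquad\beta^2\Big(2\,\E_{\pi_Q}\big(\E_{\pi_Q}[h\mid z]\big)^2-\E_{\pi_Q}h^2-(\E_{\pi_Q}h)^2\Big).
\]
In the Gaussian interpolation formula, $\Delta$ is therefore integrated either over pairs with the same $z$, or against one of $\pi_Q\otimes\pi_Q$, $\pi_Q\otimes\pi_B$ and $\pi_B\otimes\pi_B$. By \eqref{eq:Delta},
\[
\varphi'(s)\le\E\Big[\psi'\cdot\Big(\frac{C\beta^2L}n+\frac{C\beta}{\sqrt n}\big(J(Q,Q)+J(Q,B)+J(B,B)\big)-1\Big)\Big].
\]
Suppose that $Y^s$ is regular and $\psi'\ge n^{-3}$. Then $M_B-M_Q\le CL$, and each $J$ is at most $CL$ by Lemma \ref{lem:gibbs}. Since $\beta\le\sqrt n\,L^{-21}$, the factor multiplying $\psi'$ is then negative. In all cases this factor is at most $Cn$. Hence $\varphi'\le Cn^{-2}$, and \eqref{eq:ends} yields \eqref{eq:compare}.

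For the last assertion, take $x=0$ and repeat the argument with $\psi(\pm(M_B-\beta y)+C_2L-s)$, $y\in\R$. Only $J(B,B)$ appears. We obtain $\PP(\max W_n\ge y)\le\PP(\max W\ge y-\eta)+Cn^{-2}$, together with the corresponding bound for the lower tail. \qed

\section{Contact points of the limit process}\label{sec:limit}

In one dimension, the concave majorant of Brownian motion has only finitely many vertices in a compact subinterval of $(0,\infty)$ \cite{Gro}. We need a quantitative substitute for this fact on the sphere.

In this section $f(0)=1$, constants may depend on $d$ and $K$, and $\sigma$ is the uniform probability measure on $S^{d-1}$. For small $\tau>0$, put
\[
\ell=\log(1/\tau),\qquad a=\ell^{-2},\qquad\delta=\ell^7\tau,\qquad\rho=\ell^{-22},
\]
and define the random sets
\[
\m V(b)=\big\{v:\ G(u)-G(v)\ge-b\sqrt{|u-v|}\ \text{ whenever }\delta\le|u-v|\le\rho\big\}.
\]

\begin{lemma}\label{lem:volume}
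For every integer $k\ge1$ and all $\tau\le\tau_0(d,k)$, we have $\E\,\sigma(\m V(2a))^k\le(\ell^C\tau^{d-1})^k$.
\end{lemma}

\begin{proof}
For $v\in S^{d-1}$, let
\[
\chi_v(u)=-\sum_{j\text{ odd},\ j\le\delta^{-2}}j^{-5/4}\dotp uv^j.
\]
By \eqref{eq:series}, its squared Cameron--Martin norm is at most $\sum_{j\le\delta^{-2}}Cj^{-1}\le C\ell$. The inequality $|u^{\otimes j}-w^{\otimes j}|\le\min(2,\sqrt j\,|u-w|)$ gives $|\chi_v(u)-\chi_v(w)|\le C\sqrt{|u-w|}$. If $s=|u-v|\in[\delta,\rho]$, then all terms of $\chi_v(u)-\chi_v(v)$ are non-negative, and those with $s^{-2}/2\le j\le s^{-2}$ add up to at least $c\sqrt s$.

Let $\m M$ be the set of $v$ such that $G(u)>G(v)$ whenever $\delta\le|u-v|\le\rho$. No two points of $\m M$ are at a distance in $[\delta,\rho]$, so $\sigma(\m M)\le C(\delta/\rho)^{d-1}$.

Suppose that $v\in\m V(b)$, and replace $G$ by $G+Cb\chi_v$. Then $v$ belongs to the new set $\m M$, and the old set $\m V(b)$ is contained in the new set $\m V(C'b)$. If $b=O(a)$, the shift has Cameron--Martin norm at most $1/\ell$. The Cameron--Martin formula then gives
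\[
\E\Psi(G+Cb\chi_v)\le3\,\E\Psi(G)+e^{-\ell^2/3}
\]
for every functional $0\le\Psi\le1$. Integrating over $v$, we obtain
\[
\E\,\sigma(\m V(b))^k\le3\,\E\big[\sigma(\m M)\,\sigma(\m V(C'b))^{k-1}\big]+e^{-\ell^2/3}.
\]
The lemma follows after $k$ iterations.
\end{proof}

Call $v$ a \emph{cone point} if $G(u)\ge G(v)-\ell|u-v|-\sqrt\tau$ for all $u$. Let $\Omega$ be the event
\[
\|G\|_\infty\le\ell/2,\qquad|G(u)-G(v)|\le\ell\sqrt{|u-v|\vee\tau}\quad\text{for all }u,v.
\]
By Dudley's bound and Gaussian concentration, $\PP(\Omega^c)\le e^{-c\ell^2}$. Since $\ell s+3\ell\sqrt\tau\le a\sqrt s$ for $s\in[\delta,\rho]$,
\begin{equation}\label{eq:cone}
\text{on $\Omega$, every point within distance $\tau$ of a cone point belongs to $\m V(a)$.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:slope}]
We may assume that $\tau$ is small. On $\Omega$ we have $|\wh z|\le2\|G\|_\infty\le\ell$, so all points of $\m U$ are cone points.

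\emph{Step 1: points of $\m U$ are not nearly antipodal.} The function $h=G-\dotp{\wh z}\cdot$ is odd, and it equals $-\|h\|_\infty$ on $\m U$. Along half of a great circle, $G$ has independent increments, with variance equal to the arc length divided by $\pi$. If $\Omega$ holds and $\|h\|_\infty\le1/\ell$, then each of at least $\ell^2$ increments over disjoint arcs of length $\ell^{-2}$ has absolute value at most $3/\ell$. This has probability at most $e^{-c\ell^2}$.

On the rest of $\Omega$, which we call $\Omega'$, any $u,u'\in\m U$ satisfy $h(-u')-h(u)\ge2/\ell$. The modulus of continuity then forces $|u+u'|\ge\ell^{-4}$.

\emph{Step 2: a first moment bound.} Since $\wh z$ maximizes $W$, the convex hull of $\m U$ contains the origin, and $\kappa$ is the distance from the origin to its boundary. By Carath\'eodory's theorem in a supporting hyperplane, each boundary point is a convex combination of $d$ points of $\m U$, not necessarily distinct.

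Let $\m D$ be the set of tuples $\mathbf v=(v_1,\ldots,v_d)$ whose convex hull meets $B(0,2\tau)$ and which satisfy $|v_i+v_j|\ge\ell^{-4}/2$ for all $i,j$. On $\Omega'\cap\{\kappa\le\tau\}$, the set $\m D\cap\m V(a)^d$ contains a product of $d$ caps of radius $\tau$, by \eqref{eq:cone}. Hence
\begin{equation}\label{eq:first}
\PP(\kappa\le\tau)\le C\tau^{-d(d-1)}\int_{\m D}\PP\big(\mathbf v\subset\m V(a)\big)\,d\sigma^{d}(\mathbf v)+Ce^{-c\ell^2}.
\end{equation}

\emph{Step 3: decoupling.} Given $\mathbf v\in\m D$, join $i$ and $j$ if $|v_i-v_j|\le\ell^{-5}$. Let $\Pi$ be the partition into connected components, and let $\m D_\Pi$ be the set of tuples in $\m D$ with this partition.

Suppose that $i$ and $j$ lie in different blocks and that $|u-v_i|,|u'-v_j|\le\rho$. Then $1-\dotp u{u'}^2\ge c\ell^{-10}$. Differentiating the covariance once in each argument gives
\[
\Cov\big(G(u)-G(v_i),\,G(u')-G(v_j)\big)\le\ell^{16}\,|u-v_i|\,|u'-v_j|.
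\]
Take independent copies $G_I$ of $G$ and independent standard normal variables $\zeta$ and $\zeta_I$, for $I\in\Pi$. Consider two processes, indexed by $i\in I\in\Pi$ and by $u$ with $\delta\le|u-v_i|\le\rho$:
\[
G(u)-G(v_i)+\ell^8|u-v_i|\,\zeta_I\qquad\text{and}\qquad G_I(u)-G_I(v_i)+\ell^8|u-v_i|\,\zeta.
\]
Their covariances agree within blocks, and those of the second are at least as large across blocks. By Slepian's inequality, the second process is at least as likely as the first to stay above $-a\sqrt{|u-v_i|}$. For the first process, restrict to the event that all $\zeta_I\ge0$. For the second, split according to whether $\zeta\le\ell$, and note that $\ell^9\sqrt\rho=a$. We get
\begin{equation}\label{eq:slepian}
\PP\big(\mathbf v\subset\m V(a)\big)\le2^d\prod_{I\in\Pi}\PP\big(\mathbf v_I\subset\m V(2a)\big)+2^de^{-\ell^2/2},
\end{equation}
where $\mathbf v_I=(v_i)_{i\in I}$.

\emph{Step 4: random rotations.} Fix any tuple, and apply independent uniform rotations $O_I$ to its blocks $I\in\Pi$. We claim that the result lies in $\m D_\Pi$ with probability at most $\ell^C\tau$. We may assume that all blocks have diameter at most $d\ell^{-5}$, since otherwise the probability is zero.

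The simplex of weights $(p_1,\ldots,p_d)$ has a $\tau$-net in the $\ell_1$ norm with at most $C\tau^{1-d}$ points. Fix a point of this net, and let $w_I=\sum_{i\in I}p_iO_Iv_i$. These vectors are independent, with fixed lengths and uniform directions. It suffices to show that the event
\[
\Big\{\text{the rotated tuple is in }\m D_\Pi\text{ and }\Big|\sum_Iw_I\Big|\le3\tau\Big\}
\]
has probability at most $\ell^C\tau^d$.

The block $I$ of largest weight has $|w_I|\ge1/(2d)$. On the above event, some other block $J$ satisfies $\dotp{w_J}{w_I}\le-|w_I|/(4d^2)$. The direction of each of $w_I,w_J$ is within $C\ell^{-5}$ of the points of its block. By the definition of $\m D$, the angle $\vartheta$ between $w_I$ and $w_J$ therefore lies in $[\pi/2,\pi-\ell^{-4}/4]$.

Fix $J$ and condition on the remaining vectors. Then $w_I+w_J$ must fall in a given ball of radius $3\tau$. The constraint on its length confines $\cos\vartheta$ to an interval of length $C\tau$. For angles in the above range, this has probability at most $C\ell^4\tau$. Given such an angle, $w_I+w_J$ has a uniform direction and length at least $c\ell^{-4}$, so it hits the ball with probability at most $(C\ell^4\tau)^{d-1}$. The claim follows.

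The product in \eqref{eq:slepian} and the measure $\sigma^d$ are invariant under the rotations $O_I$. By the claim and Lemma \ref{lem:volume},
\[
\int_{\m D_\Pi}\prod_{I}\PP\big(\mathbf v_I\subset\m V(2a)\big)\,d\sigma^d(\mathbf v)\le\ell^C\tau\prod_I\E\,\sigma(\m V(2a))^{|I|}\le\ell^C\tau^{1+d(d-1)}.
\]
Summing over $\Pi$ and using \eqref{eq:first} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:process}]
Let $n$ be large, and take $\tau=n^{-2/3}$. We define a decision tree for vectors $y\in\R^{\m N}$, with $k=\lceil n^{1/100}\rceil$ rounds. Let $U_1=0$. In round $j$, select $v_j\in\m N$ minimizing $y-U_j$, read the value $b_j$ of $y(v_j)$, and put
\[
U_{j+1}(v)=\min_{i\le j}\,\{b_i+\ell|v-v_i|\}.
\]
Apply Theorem \ref{th:tree} to $S(v)=\sqrt n(P_n-P)H(0,v)$ and $G(v)$, $v\in\m N$. Here $\theta\le n^{-2/5}$, so $\theta=o(\sqrt\tau)$. We work on the event that a common admissible leaf exists, the fields are regular, and $\Omega$ holds.

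Since $U_j$ is $\ell$-Lipschitz, each $v_j$ is a cone point of $G$. If all pairwise distances between the $v_j$ exceed $2\tau$, then $\sigma(\m V(a))\ge ck\tau^{d-1}$ by \eqref{eq:cone}. By Lemma \ref{lem:volume} with the moment of order $300$, this has probability at most $n^{-2}$.

We may thus assume that $|v_i-v_j|\le2\tau$ for some $i<j$. As $v_i$ is a cone point, $b_j\ge b_i-2\sqrt\tau$, and so $b_j-U_j(v_j)\ge-3\sqrt\tau$. Admissibility in round $j$ then gives $y\ge U_j-4\sqrt\tau$ on $\m N$, for both $y=S$ and $y=G$. Consequently, for $|z|\le\ell$ and both choices of $y$,
\[
\Big|\min_{v\in\m N}\{y(v)-\dotp zv\}-\min_{i<j}\{b_i-\dotp z{v_i}\}\Big|\le4\sqrt\tau=4n^{-1/3}.
\]
For $y=G$, the first minimum is within $Cn^{-1/3}$ of $W(z)$. For $y=S$, it is within $\sqrt{\eta_0|z|}+Cn^{-1/3}$ of $W_n(z)$, by \eqref{eq:reg} and \eqref{eq:drift}.
\end{proof}

\section{Discussion}

The dimension-dependent exponent in the strong approximation of the halfspace process is not inherited by the local depth process, by the maximal depth, or by Tukey's median. Several questions remain.

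The power $n^{-1/2}$ is optimal for the maximal depth (Remark \ref{rem:lattice}), but we have no matching lower bound for the median itself. \emph{Does symmetry produce a further cancellation, as it does when $d=1$?} We have not optimized the logarithmic factors, and we do not prove that the power $n^{-1/4}$ in Theorem \ref{th:process} is optimal.

The constants in Theorem \ref{th:compare} are polynomial in $d$, while those in Theorem \ref{th:slope} are not. \emph{Is $\PP(\kappa\le\tau)\le d^C\tau$ for an absolute constant $C$?} A positive answer would extend Theorem \ref{th:main}(i) to dimensions growing like a small power of $n$.

Finally, Theorem \ref{th:tree} uses nothing specific to halfspaces. It may be useful for other estimators that are defined by quasi-concave max-min problems.

\appendix

\section{Proof of Theorem \ref{th:tree}}\label{app:tree}

All constants in this appendix are absolute. Put
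\[
\Lambda=10k\log(Nn),\qquad\beta=c_0\sqrt n\,\Lambda^{-6},\qquad\theta=\Lambda/\beta,\qquad|w|_*=\max_e|\dotp{a_e}w|,
\]
where $c_0$ is small. Then $|\xi_i|_*\le1$ and $k\beta\Lambda\le\sqrt n$.

We will follow a random path down the tree and apply Lindeberg's method to its law. The probability of a path is a log-concave function of the input. The next two lemmas show that, after Gaussian smoothing, its second derivative in a random direction is controlled by a power of $\Lambda$ rather than by $\beta^2$.

The first lemma is a relative version of the bounds of \cite{Naz,DNS} for Gaussian polytopes. Its proof uses the degrees of freedom identity from \cite{MW}.

\begin{lemma}\label{lem:trace}
Let $U=\log\sum_je^{l_j}$, where the $l_j$ are at most $e^\Lambda$ affine functions on $\R^m$, each $e^\Lambda$-Lipschitz, and $l_1=0$. Let $g$ be standard Gaussian, and assume that $\E e^{-U(g)}\ge e^{-\Lambda}$. Then the probability measure $\nu$ with density proportional to $e^{-U(x)-|x|^2/2}$ satisfies
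\[
|\E_\nu x|^2+\tr(I_m-\Cov_\nu)\le C\Lambda^4.
\]
\end{lemma}

\begin{proof}
Talagrand's inequality \cite{Tal} states that the squared quadratic Wasserstein distance $\m W^2$ between $\nu$ and the standard Gaussian measure is at most twice the relative entropy. Hence
\begin{equation}\label{eq:T2}
\E_\nu U+\m W^2/2\le\Lambda.
\end{equation}
As $U\ge0$, this gives $|\E_\nu x|^2\le2\Lambda$. Integration by parts yields
\[
\tr(I_m-\Cov_\nu)=\E_\nu\dotp{\nabla U(x)}x+|\E_\nu x|^2.
\]
By Pr\'ekopa's theorem, $\Phi(s)=\log\E e^{-sU(g/s)}$ is concave for $s>0$. Moreover, $\Phi(1)\le0$ and $\Phi'(1)=\E_\nu[\dotp{\nabla U}x-U]$. Let $t_1=1+1/\Lambda$. It suffices to prove that
\begin{equation}\label{eq:dilate}
\E e^{-U(t_1g)}\ge e^{-C\Lambda^3}.
\end{equation}
Indeed, this gives $\Phi(1/t_1)\ge-C\Lambda^3$, and hence $\Phi'(1)\le C\Lambda^4$ by concavity.

Let $U_0=\max_jl_j$, so that $0\le U_0\le U\le U_0+\Lambda$. Consider the Moreau envelope
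\[
\overline U(x)=\min_h\,\{U_0(x-h)+|h|^2/2\}.
\]
The minimizer $h(x)=\nabla\overline U(x)$ is a Lipschitz function of $x$. It is a convex combination of the slopes of those $l_j$ that are maximal at $x-h(x)$. Let $E(x)$ be the span of the differences of these slopes, and let $r(x)=\dim E(x)$. Then $h(x)$ lies in the span of a set $J(x)$ of $r(x)+1$ slopes.

On a region where the set of maximal $l_j$ is fixed, the projections of $x-h$ onto $E$ and of $h$ onto $E^\perp$ are constant. Therefore $\operatorname{div}h=r$ almost everywhere. Put $\phi(t)=\E\overline U(tg)$ and $\bar r(t)=\E r(tg)$. By \eqref{eq:T2}, $\phi(1)\le\Lambda$. By Gaussian integration by parts,
\[
\phi'(t)=\E\dotp{h(tg)}g=t\,\bar r(t).
\]

Let $P_J$ be the projection onto the span of a non-empty set $J$ of slopes. We have
\[
\sum_J\E\exp\big(|P_Jg|^2/4-3\Lambda|J|\big)\le\sum_{j\ge1}2^{j/2}e^{-2\Lambda j}\le1.
\]
By Jensen's inequality, $\E|P_Jg|^2\le12\Lambda\,\E|J|$ for any random choice of $J$. Taking $J=J(tg)$ and using the Cauchy--Schwarz inequality, we get for $t\ge1$
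\[
\bar r(t)^2\le\big(\E\dotp h{P_Jg}\big)^2\le2\phi(t)\cdot12\Lambda\,(\bar r(t)+1).
\]
Thus $\bar r\le1+48\Lambda\phi$. Gronwall's inequality now gives $\phi(t_1)\le C\Lambda$ and $\bar r(t_1)\le C\Lambda^2$.

By Markov's inequality, with probability at least $1/2$ there is a vector $h$ in the span of at most $C\Lambda^2$ slopes such that $|h|^2\le C\Lambda$ and $U_0(t_1g-h)\le C\Lambda$. The vectors of squared norm at most $C\Lambda$ in all such spans admit an $e^{-\Lambda}$-net of cardinality $e^{C\Lambda^3}$. So there is a non-random $h$ with $|h|^2\le C\Lambda$ and
\[
\PP\big(U(t_1g-h)\le C\Lambda\big)\ge e^{-C\Lambda^3}.
\]
By a change of measure and the Cauchy--Schwarz inequality, the left side is at most $e^{|h|^2/2}\,\PP(U(t_1g)\le C\Lambda)^{1/2}$. This proves \eqref{eq:dilate}.
\end{proof}

For a function $F$ on $\R^m$, write $F_t(y)=\E F(y+\sqrt t\,\gamma)$.

\begin{lemma}\label{lem:second}
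Let $q=1/\sum_je^{l_j}$, where the $l_j$ are at most $e^\Lambda$ affine functions with $l_1=0$ and $|\partial_wl_j|\le10k\beta|w|_*$. Then for $t\in[0,1]$,
\begin{equation}\label{eq:crude}
|\partial_w\log q_t|\le10k\beta|w|_*,\qquad|\partial_w^2q_t|\le C(k\beta|w|_*)^2q_t.
\end{equation}
If in addition $t>0$, $q_t(y)\ge e^{-\Lambda}$, and $\zeta$ is a random vector with $\E\zeta\zeta^T=\Gamma$, then
\begin{equation}\label{eq:fine}
\E\Big[I\{|\zeta|_*\le\Lambda\}\sup_{|s|\le n^{-1/2}}|\partial_\zeta^2q_t(y+s\zeta)|\Big]\le\frac{C\Lambda^4}t\,q_t(y).
\end{equation}
\end{lemma}

\begin{proof}
The first and second derivatives of $-\log q$ in the direction $w$ are the mean and the variance of $\partial_wl_j$, under weights proportional to $e^{l_j}$. This gives \eqref{eq:crude} for $t=0$, and then for all $t$ by averaging.

Denote this variance at the point $y$ by $\m Q_y(w)$, and put $\m H_y(w)=-\partial_w^2\log q_t(y)$. Let $T=\sqrt t\,\Gamma^{1/2}$, and let $\nu_y$ have density proportional to $q(y+Tx)e^{-|x|^2/2}$. We use the following form of the variational formula of Ball, Barthe and Naor \cite{BBN}:
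\begin{equation}\label{eq:BBN}
\m H_y(w)=\inf_{u\in C_c^\infty}\E_{\nu_y}\Big[\m Q_{y+Tx}(w-T\nabla u)+|\nabla u|^2+\|\nabla^2u\|_{\rm HS}^2\Big].
\end{equation}
To verify it, put $b(x)=-\partial_w\log q(y+Tx)$, so that $\m H_y(w)=\E_{\nu_y}\m Q_{y+Tx}(w)-\Var_{\nu_y}b$. Let $\m L$ be the Langevin generator of $\nu_y$. The functions $\m Lu$ with $u\in C_c^\infty$ are dense among the centered functions in $L^2(\nu_y)$ \cite{CFM}. Hence
\[
\Var_{\nu_y}b=\sup_u\E_{\nu_y}\big[2\dotp{\nabla b}{\nabla u}-(\m Lu)^2\big].
\]
Bochner's identity reads $\E_{\nu_y}(\m Lu)^2=\E_{\nu_y}[\|\nabla^2u\|_{\rm HS}^2+|\nabla u|^2+\m Q_{y+Tx}(T\nabla u)]$, and \eqref{eq:BBN} follows.

Let $|w|_*\le\Lambda$, and let $y'=y+sw$ with $|s|\le n^{-1/2}$. Each $l_j$ changes by at most $10$ under this shift. The forms $\m Q$ and the density of $\nu_y$ thus change by bounded factors. All terms in \eqref{eq:BBN} are non-negative, so
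\[
0\le\m H_{y'}(w)\le C\m H_y(w).
\]
Taking $u=0$ shows that $\m H_y(w)\le Cn$. Consequently,
\[
|\partial_w\log q_t(y')-\partial_w\log q_t(y)|^2\le C\m H_y(w)^2/n\le C\m H_y(w),
\]
and therefore
\[
|\partial_w^2q_t(y')|\le Cq_t(y)\big[(\partial_w\log q_t(y))^2+\m H_y(w)\big].
\]
The bracket is a non-negative quadratic form in $w$. Its expectation at $w=\zeta$ is its sum over the columns of $\Gamma^{1/2}$. Derivatives along these columns can be moved onto the Gaussian density, which shows that the sum equals
\[
t^{-1}\big(|\E_{\nu_y}x|^2+\tr(I_m-\Cov_{\nu_y})\big).
\]
Finally, $|T\nabla l_j|^2\le\E(\partial_{\xi_1}l_j)^2\le(10k\beta)^2\le e^{2\Lambda}$, so Lemma \ref{lem:trace} applies.
\end{proof}

We now prove the theorem. Given $y$, walk down the tree, choosing each edge with probability proportional to $e^{\beta\lambda_e(y)}$. Let $p_o(y)$ be the probability of reaching the leaf $o$. The leaf reached is $\theta$-admissible for $y$, except with probability at most $kNe^{-\Lambda}\le n^{-3}$.

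Fix a set $A$ of leaves, and let $p=\sum_{o\in A}p_o$. Our goal is the inequality
\begin{equation}\label{eq:two}
\E\,p(S)\le\E\big[2p(\gamma)-p(\gamma)^2\big]+Cn^{-3}.
\end{equation}
Put $u=p(1-p)$ and $F^b=p+bu$ for $b\in[0,1]$. We will absorb the error of each Lindeberg step by a small increase of $b$.

\emph{A representation of the gradient.} Let $e_1,\ldots,e_k$ be the path to $o$. At each vertex of this path, independently draw a new edge $e_j'$. Let $r_{o,\mathbf e'}(y)$ be the probability of the outcome $\mathbf e'=(e'_1,\ldots,e'_k)$. Then
\[
\nabla p_o=\sum_{\mathbf e'}p_o\,r_{o,\mathbf e'}\cdot\beta\sum_{j\le k}(a_{e_j}-a_{e'_j}).
\]
Moreover,
\[
\nabla F^b=\big((1-b)p+(1+b)(1-p)\big)\sum_{o\in A,\ o'\notin A}\big(p_{o'}\nabla p_o-p_o\nabla p_{o'}\big).
\]
Expand the first factor as a sum over a third leaf, and redraw the edges along both $o$ and $o'$. This yields
\begin{equation}\label{eq:grad}
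\nabla F^b=\sum_\omega q^\omega\,w_\omega,\qquad\sum_\omega q^\omega=u.
\end{equation}
Here $\omega$ takes at most $N^{5k}$ values, and the $w_\omega$ are constant vectors with $|\dotp{w_\omega}x|\le8k\beta|x|_*$. Each $q^\omega$ is a product of $5k$ edge probabilities, so it has the form required in Lemma \ref{lem:second}.

\emph{Lindeberg's method.} Let $\gamma_1,\ldots,\gamma_n$ be independent copies of $\gamma$, and put
\[
S_i=n^{-1/2}(\xi_1+\dots+\xi_i+\gamma_{i+1}+\dots+\gamma_n).
\]
Fix $i$, let $t=(n-i)/n$, and condition on $y=n^{-1/2}\sum_{j<i}\xi_j$. The vectors $\xi_i$ and $\gamma_i$ have the same first two moments. By Taylor's formula and \eqref{eq:grad}, the conditional expectation of $F^b(S_i)-F^b(S_{i-1})$ is at most
\[
\frac{Ck\beta}{n^{3/2}}\sum_{\zeta\in\{\xi_i,\gamma_i\}}\ \sum_\omega\E\Big[|\zeta|_*\sup_{|s|\le n^{-1/2}}|\partial_\zeta^2q_t^\omega(y+s\zeta)|\Big].
\]
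We have $\PP(|\gamma|_*>x)\le e^{\Lambda-x^2/2}$ and $N^{5k}e^{-\Lambda}\le n^{-10}$. By \eqref{eq:crude}, the event $\{|\zeta|_*>\Lambda\}$ and the indices with $q_t^\omega(y)<e^{-\Lambda}$ therefore contribute at most $Cn^{-4}$. To the remaining terms we apply \eqref{eq:fine} if $i<n$, and \eqref{eq:crude} if $i=n$. Their total is at most
\[
\frac{Ck\beta\Lambda^5}{\sqrt n\,(n-i+1)}\,u_t(y).
\]
Also $u_t(y)\le C\,\E u_t(y+\gamma_i/\sqrt n)$, again by \eqref{eq:crude}. Hence
\[
\E F^b(S_i)\le\E F^b(S_{i-1})+\epsilon_i\,\E u(S_{i-1})+Cn^{-4}=\E F^{b+\epsilon_i}(S_{i-1})+Cn^{-4},
\]
where $\epsilon_i=Ck\beta\Lambda^5n^{-1/2}/(n-i+1)$. Since $k\log n\le\Lambda$, we have $\sum_i\epsilon_i\le Cc_0\le1$. Starting from $i=n$ and $b=0$ and iterating, we obtain \eqref{eq:two}.

\emph{The coupling.} Let $O$ be the leaf reached by the walk with input $S$, and let $\m A(\gamma)$ be the set of leaves that are $\theta$-admissible for $\gamma$. If $\m A(\gamma)$ misses $A$, then $p(\gamma)\le n^{-3}$. Since $2p-p^2\le\min(1,2p)$, inequality \eqref{eq:two} implies that
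\[
\PP(O\in A)\le\PP\big(\m A(\gamma)\cap A\ne\emptyset\big)+Cn^{-3}\qquad\text{for every set $A$ of leaves.}
\]
This is Hall's condition with deficiency $Cn^{-3}$. By the max-flow min-cut theorem, the finitely valued variables $O$ and $\m A(\gamma)$ can be coupled so that $\PP(O\notin\m A(\gamma))\le Cn^{-3}$. Extend this coupling to $S$ and $\gamma$ by conditional distributions. Then $O$ is admissible for both vectors with probability at least $1-Cn^{-3}$. \qed

\end{document}
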